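# AN ALMOST-QUADRATIC EXACT ALGORITHM FOR "LEAST-SQUARES" REGISTRATION OF PLANAR INTEGER IMAGES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least-squares registration asks for the one-to-one matching, rotation, translation and (optionally) scaling that best align two sets of $k$ points. We solve the planar problem exactly and deterministically in time $k^{2+o(1)}L^{O(1)}$ when the coordinates are $L$-bit integers. The best earlier bound known to us is $O(k^5)$ arithmetic operations, which holds for arbitrary real coordinates. Our main tool is a linking number, computed from the optimal matchings at two rotations, whose vanishing certifies that a pair stays matched between them. We also prove that the exponent 2 cannot be lowered, even for coordinates of $O(\log k)$ bits, unless the Orthogonal Vectors Hypothesis fails.

## 1. Background of the Problem

Two images $A$ and $B$ are given, each a list of $k\ge2$ points of the complex plane. Points may repeat. A *matching* $M$ is a set of $k$ pairs $(a,b)$ that uses every entry of each list once. The *least-squares registration problem* is

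$$\min_{M,\,r,\,\tau}\ \sum_{(a,b)\in M}|a-rb-\tau|^2 .\tag{1-1}$$

Here $\tau\in\mathbb C$, and $r$ ranges over the unit circle (rigid registration) or over $\mathbb C$ (registration with scaling).

ZIKAN and SILBERBERG [15] gave an approximation method for (1-1). ZIKAN [14] showed that the optimal matchings divide the $r$-plane into convex cones, and obtained an exact algorithm by following a square around the origin with the parametric simplex method. No polynomial bound on its running time was proved. Recently BHATTACHARJEE, CAMPBELL, and SHOME [3], answering a question of Rote, proved that there are at most $k(k-1)$ cones and that this number is attained. With the search of EISNER and SEVERANCE [8] they solve (1-1) by at most $2k(k-1)$ assignment problems of size $k$, that is, in $O(k^5)$ arithmetic operations.

A method that solves one full assignment problem per cone needs order $k^3$ time in the worst case, however fast its assignment solver is. We avoid this by removing, from each range of rotations, pairs that provably do not change there. Assume that the coordinates are integers of at most $L$ bits, where $L\ge\log_2k$. We prove the following.

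* Problem (1-1) reduces to planar assignment problems whose sizes *add up* to $O(k^2L)$ (Theorem 5.1). This rests on a persistence criterion for matched pairs (Theorem 3.1).
* Problem (1-1) can be solved, and all the cones found, in deterministic time $k^{2+o(1)}L^{O(1)}$ (Theorem 5.2).
* Under the Orthogonal Vectors Hypothesis, neither version of (1-1) can be solved in time $k^{2-\delta}L^{O(1)}$ for any $\delta>0$ (Theorem 6.1).

The expression $k^{2+o(1)}L^{O(1)}$ means $O(k^{2+\varepsilon}L^c)$ for every $\varepsilon>0$, with an absolute constant $c$. Unlike the operation count of [3], ours depends on $L$. We do not treat images of different cardinalities, and we do not bound the number of simplex pivots in [14].

We write $\mathbf i$ for the imaginary unit, $\langle x,y\rangle=\operatorname{Re}(x\bar y)$ for the scalar product, and $\operatorname{Arg}$ for the principal argument. The *correlation* of a matching is

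$$z(M)=\sum_{(a,b)\in M}a\bar b .\tag{1-2}$$

The best translation superimposes the centroids. When both centroids are at the origin, the objective of (1-1) with $\tau=0$ is

$$\|A\|^2+|r|^2\|B\|^2-2\langle z(M),r\rangle .\tag{1-3}$$

Thus, as in [14], a matching that maximizes $|z(M)|$ is optimal for both versions, with

$$r=z(M)/|z(M)|\qquad\text{or}\qquad r=z(M)/\|B\|^2,\tag{1-4}$$

respectively. If a denominator vanishes, any admissible $r$ will do. The maximum of $|z|$ is attained at a vertex of the polygon $P=\operatorname{conv}\{z(M)\}$, and the cones of [14] are the normal cones of these vertices.

## 2. On the Phase of an Optimal Matching

Along the line $r=1+\mathbf it$ a matching has the *score*

$$S_t(M)=\sum_{(a,b)\in M}\langle a,(1+\mathbf it)b\rangle=\operatorname{Re}z(M)+t\operatorname{Im}z(M).\tag{2-1}$$

We call $\operatorname{Im}z(M)$ its *slope*, and we call $M$ *$t$-optimal* if it maximizes $S_t$. The function $\max_MS_t(M)$ is convex and piecewise linear. A value of $t$ other than a breakpoint is *regular*. In particular, $t$ is regular if the $t$-optimal matching is unique.

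Every subset of a $t$-optimal matching is $t$-optimal for the points it covers, and it is the unique optimum if the whole matching is. For two pairs $e=(a,b)$ and $f=(a',b')$ of a $t$-optimal matching this gives

$$\langle a-a',(1+\mathbf it)(b-b')\rangle\ge0 .\tag{2-2}$$

Call an instance $(A,B)$ *simple* if the points of $A$ are distinct with no three on a line, and the points of $B$ are distinct. In a simple instance define

$$\kappa(e,f)=\operatorname{Arg}\frac{b-b'}{a-a'},\qquad \Phi(M)=-\frac1\pi\sum_{\{e,f\}\subseteq M}\kappa(e,f).\tag{2-3}$$

By (2-2), in a $t$-optimal matching

$$\kappa(e,f)+\arctan t=\operatorname{Arg}\frac{(1+\mathbf it)(b-b')}{a-a'}\in\Big[-\frac\pi2,\frac\pi2\Big].\tag{2-4}$$

Hence $|\kappa(e,f)|<\pi$, and $\kappa(e,f)$ varies continuously under small movements of the points. The product of the quotients in (2-3) is the same for all matchings, up to sign. Therefore $\Phi(M')-\Phi(M)$ is always an integer.

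Up to normalization, $\Phi$ is the *phase* introduced in [3], and for generic data the next lemma follows from [3, Lemma 4]. We need it under a hypothesis that can be enforced on short integers, so we give a proof. It uses the change of variables of MINTY [11].

**Lemma 2.1.** *In a simple instance, let $M$ and $M'$ be $t$-optimal and differ in one alternating cycle containing $\ell$ pairs of each. Then their slopes differ. If $M'$ has the larger slope, then $\Phi(M')-\Phi(M)\ge\ell-1$.*

**Proof:** Put $r=1+\mathbf it$. Number the cycle modulo $\ell$ so that $(a_j,b_j)\in M$ and $(a_j,b_{j+1})\in M'$, and put $y_j=rb_j$. Linear programming duality gives numbers with $\alpha_a+\beta_b\ge\langle a,rb\rangle$, with equality on $M\cup M'$. Let

$$\varphi(x)=\max_b\{\langle x,rb\rangle-\beta_b\},\qquad \Gamma=\{(x,y):y\in\partial\varphi(x)\}.$$

The set $\Gamma$ contains $(a,rb)$ for every $(a,b)\in M\cup M'$. Its sections with $x$ fixed and with $y$ fixed are convex, and any two of its points satisfy

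$$\langle x-x',y-y'\rangle\ge0 .\tag{2-5}$$

So $\Gamma$ contains the closed polygonal path through

$$(a_1,y_1),\ (a_1,y_2),\ (a_2,y_2),\ \dots,\ (a_\ell,y_\ell),\ (a_\ell,y_1).$$

This path is simple. Indeed, the segments $\{a_i\}\times[y_i,y_{i+1}]$ are pairwise disjoint, and so are the segments $[a_{j-1},a_j]\times\{y_j\}$. Since no three points of $A$ are collinear, segments of different kinds meet only if $i\in\{j-1,j\}$, and then only in their common endpoint.

Set $p=x+y$ and $w=x-y$. By (2-5), $|w-w'|\le|p-p'|$ on $\Gamma$. Thus $p$ is injective on $\Gamma$ and maps the path onto a simple polygon $Z$, with interior $\Omega$. By Kirszbraun's theorem, $w$ extends to a 1-Lipschitz function of $p$ on the whole plane.

*The slopes.* Since the two scores are equal,

$$\bar r\,\big(z(M')-z(M)\big)=\oint x\,d\bar y=\mathbf i\delta$$

with $\delta$ real, and the difference of the slopes is $\delta/|r|^2$. Substitute $x=(p+w)/2$ and $y=(p-w)/2$. Integration by parts shows that $\oint(w\,d\bar p-p\,d\bar w)$ is real. Green's formula, which extends to Lipschitz maps by mollification, then gives

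$$\delta=\tfrac14\operatorname{Im}\oint(p\,d\bar p-w\,d\bar w)=\pm\tfrac12\iint_\Omega(1-\det Dw),\tag{2-6}$$

with the plus sign when $Z$ runs clockwise.

The integrand is nonnegative. If it vanished almost everywhere, $Dw$ would be a rotation almost everywhere. By Weyl's lemma $w$ would be holomorphic in $\Omega$ with $|dw/dp|=1$, so $dw/dp$ would be constant. This is impossible, because $dw=-dp$ on the sides with $x$ fixed and $dw=dp$ on the others. Hence the slopes differ, and $M'$ has the larger one exactly when $Z$ runs clockwise.

*The phases.* Assume that $Z$ runs clockwise. Take the $k$ points of $\Gamma$ that represent $M$, and move those on the cycle in two stages:

$$(a_j,y_j)\to(a_j,y_{j+1})\to(a_{j+1},y_{j+1}).$$

The configuration represents $M$, then $M'$, then $M$ again. Let $\Theta$ be the total change of argument of $p-p'$, summed over all unordered pairs of the $k$ points. For a configuration representing a matching put

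$$X=\sum\operatorname{Arg}\frac{p-p'}{x-x'},\qquad Y=\sum\operatorname{Arg}\frac{p-p'}{y-y'} .$$

By (2-5) these quotients have real part at least 1 whenever they are defined. Hence (2-4) gives $X-Y=-\pi\Phi+\binom k2\arctan t$. The $x$'s are fixed and distinct in the first stage, and the $y$'s in the second. So no two points collide, and

$$\Theta=X(M')-X(M)+Y(M)-Y(M')=-\pi\big(\Phi(M')-\Phi(M)\big).\tag{2-7}$$

Together the moving points traverse $Z$ once. Each stationary point therefore contributes $-2\pi$ to $\Theta$ if it lies in $\Omega$, and $0$ otherwise.

The contribution of the pairs of moving points is a multiple of $\pi$, because the product of their squared differences returns to its initial value. It is therefore unchanged when the parametrized curve $Z$ is deformed through simple closed curves. By the Schoenflies theorem we can deform $Z$ into a uniformly parametrized clockwise circle. There each of the $\binom\ell2$ differences turns through $-2\pi/\ell$. Thus $\Theta\le-\pi(\ell-1)$, and (2-7) completes the proof. □

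**Lemma 2.2.** *In a simple instance, every regular $t$ has a unique optimal matching $M_t$. For regular $s<t$,*

$$|M_s\setminus M_t|\le2\big(\Phi(M_t)-\Phi(M_s)\big).\tag{2-8}$$

**Proof:** If two matchings are $t$-optimal, then by complementary slackness so is every matching obtained by switching some of the cycles in which they differ. At a regular $t$ all optimal matchings have the same slope, so uniqueness follows from Lemma 2.1. It also follows that $M_t$ is constant between breakpoints.

Let $M^-$ and $M^+$ be the optimal matchings just before and just after a breakpoint. Both are optimal at the breakpoint, where $M^-$ has the least slope among all optimal matchings. Hence switching any one cycle of their difference raises the slope. The increase does not depend on which other cycles have been switched. Switching the cycles one at a time, we obtain

$$\Phi(M^+)-\Phi(M^-)\ge\sum(\ell-1)\ge\tfrac12|M^-\setminus M^+|.$$

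Add these inequalities over the breakpoints between $s$ and $t$. □

## 3. Linking Numbers and the Parametric Assignment Problem

Throughout this section the instance is simple, and $s<t$ are regular values in $(-1,1)$. Write $W=\Phi(M_t)-\Phi(M_s)$, a nonnegative integer.

We want to certify, from $M_s$ and $M_t$ alone, that a pair common to both does not leave the optimal matching and later return. For $e\in M_s\cap M_t$ define the *linking number*

$$\lambda(e)=\frac1{2\pi}\Big(\sum_{f\in M_s\setminus M_t}\kappa(e,f)-\sum_{f\in M_t\setminus M_s}\kappa(e,f)\Big).\tag{3-1}$$

The two sums involve the same points, so the corresponding products of quotients are equal and $\lambda(e)$ is an integer. Cancelling the terms common to $\Phi(M_s)$ and $\Phi(M_t)$ gives

$$W=\Phi(M_t\setminus M_s)-\Phi(M_s\setminus M_t)+2\sum_{e\in M_s\cap M_t}\lambda(e).\tag{3-2}$$

Call $e$ *frozen* if $e\in M_s\cap M_t$ and $\lambda(e)=0$.

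**Theorem 3.1.** *Every $e\in M_s\cap M_t$ has $\lambda(e)\ge0$. A frozen pair belongs to $M_u$ for every regular $u\in[s,t]$.*

**Proof:** Let $e=(a,b)$ and $N=2W+2$. We replace $e$ by $N$ nearby copies and apply Lemma 2.2 to the enlarged instance.

*The enlarged instance.* First let $a$ and $b$ each occur $N$ times, at their original positions. The *plan* of a matching of this repeated instance records how often each pair of $A\times B$ is used.

Let $v\in\{s,t\}$. Since $M_v$ is the unique optimum, strict complementarity gives an optimal dual solution that is tight exactly on $M_v$. The same dual values serve for the repeated instance. Its only optimal plan at $v$ is therefore $M_v$ with $e$ taken $N$ times.

Now choose $u\in(s,t)$ and $\xi\ne0$, put $r=1+\mathbf iu$, and separate the copies:

$$a_m=a+\eta m\xi,\qquad b_m=b+\eta m\xi/r,\qquad e_m=(a_m,b_m),\qquad m=1,\dots,N.\tag{3-3}$$

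For small $\eta>0$, an optimal matching at $s$, $u$ or $t$ is also optimal there for the repeated instance. At $v$, matching the $a_m$ to the $b_{\sigma(m)}$ scores a constant plus

$$\eta^2|\xi|^2\,\frac{1+uv}{1+u^2}\sum_m m\,\sigma(m).$$

Since $1+uv>0$, the identity is the only best permutation $\sigma$. So the unique optimum at $v$ is

$$\widehat M_v=(M_v\setminus\{e\})\cup\{e_1,\dots,e_N\}.$$

Finally, perturb the points so that the instance becomes simple and has a unique optimum $\widehat M_u$ at $u$. Make this perturbation so small that it creates no new optimal matching at $s$, $u$ or $t$. Then

$$\Phi(\widehat M_t)-\Phi(\widehat M_s)=W+2(N-1)\lambda(e).\tag{3-4}$$

Indeed, the terms $\kappa(e_m,e_{m'})$ cancel, the remaining terms tend to the right-hand side as $\eta$ and the perturbation tend to zero, and both sides are integers.

*Nonnegativity.* By Lemma 2.2 the quantity (3-4) is nonnegative. Since $2(N-1)>W$, this forces $\lambda(e)\ge0$.

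*Persistence.* Suppose that $\lambda(e)=0$ but $e\notin M_u$ for some regular $u\in(s,t)$. Use this $u$ in (3-3). A small movement of the original points preserves simplicity, the three unique optima, and the integers $W$ and $\lambda(e)$. By avoiding the zeros of finitely many nonzero polynomials, we may therefore assume that

* distinct plans of the repeated instance have distinct scores at $u$, and
* $\langle a'-a,r(b'-b)\rangle\ne0$ for all $a'\in A\setminus\{a\}$ and $b'\in B\setminus\{b\}$.

Let $\gamma$ be the optimal plan at $u$. It uses $e$ fewer than $N$ times, for otherwise deleting $N-1$ copies would leave a $u$-optimal matching of $(A,B)$ containing $e$. Hence $\gamma$ uses a pair $(a,b^*)$ with $b^*\ne b$. Choose $\xi=r(b^*-b)$. By (2-2) and the second assumption,

$$\langle a'-a,\xi\rangle<0\quad\text{whenever $\gamma$ uses $(a',b)$ with $a'\ne a$.}\tag{3-5}$$

We claim that, for small $\eta$, no $u$-optimal matching of the instance (3-3) contains any $e_m$. Such a matching has plan $\gamma$. Suppose it contains $e_m$.

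For $j>m$, let $x$ be the partner of $b_j$. Inequality (2-2) for $(x,b_j)$ and $e_m$ gives $\langle x-a_m,\xi\rangle\ge0$. This excludes $x=a_i$ with $i<m$. By (3-5) it also excludes every $x$ that is not a copy of $a$. Thus $b_{m+1},\dots,b_N$ use up $a_{m+1},\dots,a_N$, and $b^*$ is matched to some $a_i$ with $i<m$.

Now (2-2) for $(a_i,b^*)$ and $e_m$ gives $\langle\xi,r(b^*-b_m)\rangle\le0$. But $r(b^*-b_m)=(1-\eta m)\xi$, a contradiction for $\eta<1/N$. This proves the claim.

Consequently $\widehat M_u$ contains no $e_m$. Lemma 2.2 and (3-4) yield

$$N\le|\widehat M_s\setminus\widehat M_u|\le2\big(\Phi(\widehat M_u)-\Phi(\widehat M_s)\big)\le2\big(\Phi(\widehat M_t)-\Phi(\widehat M_s)\big)=2W,$$

contrary to the choice of $N$. □

**Corollary 3.2.** *Let $F$ be the set of frozen pairs, and delete their points from $A$ and $B$.*

*(a) At most $2W$ points remain in each image.*

*(b) At each $u\in[s,t]$ that is regular for $(A,B)$, the remaining instance has the unique optimum $M_u\setminus F$.*

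*(c) The remaining instance has the same value of $W$.*

**Proof:** Apply Lemma 2.2 to the points covered by $M_s\setminus M_t$. Together with (3-2), it gives $|M_s\setminus M_t|+4\sum\lambda(e)\le2W$. Every common pair that is not frozen has $\lambda(e)\ge1$, which proves (a). Part (b) holds because $F\subseteq M_u$. Part (c) follows from (3-2), since the deletion removes only zero terms. □

**Lemma 3.3.** *If $M_s$ and $M_t$ have $n\ge2$ pairs, all their linking numbers can be computed with $O(n\log^4n)$ arithmetic operations and comparisons.*

**Proof:** Let $\arg$ take values in $[0,2\pi)$. For $e=(a,b)$ and $f=(a',b')$ write

$$\kappa(e,f)=\arg(b'-b)-\arg(a'-a)+2\pi\nu(e,f),\qquad\nu(e,f)\in\mathbb Z.$$

The $\arg$ terms cancel in (3-1), so $\lambda(e)$ is the difference of two sums of values of $\nu$.

Let $o_A=\lfloor4\arg(a'-a)/\pi\rfloor$ and $o_B=\lfloor4\arg(b'-b)/\pi\rfloor$ be the octants of the two differences. Since $|s|,|t|<1$, (2-4) gives $|\kappa(e,f)|<3\pi/4$. Hence $|o_B-o_A+8\nu|<4$, so the two octants determine $\nu$.

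It remains to count, for each $e$ and each of the 64 pairs of octants, the corresponding $f$ in $M_s\setminus M_t$ and in $M_t\setminus M_s$. An octant is described by the signs of two of the forms $\operatorname{Re}$, $\operatorname{Im}$, $\operatorname{Re}\pm\operatorname{Im}$. Each count is thus an orthogonal range count in four dimensions. Range trees (BENTLEY [2]) give all the counts within the stated bound. □

## 4. On the Assignment Problem at a Fixed Rotation

The *planar assignment problem of size $n$* is to maximize $\sum_i\langle x_i,y_{\sigma(i)}\rangle$ over permutations $\sigma$, for given points $x_i,y_j$ of the plane. The algorithm of Section 5 can use any exact solver for it. Geometric versions of cost scaling take time $n^{3/2+\varepsilon}L^{O(1)}$; see SHARATHKUMAR and AGARWAL [12] and the account in LAHN and RAGHVENDRA [10].

To reach the exponent 2 we need an almost-linear solver, and we derive one here as a supporting tool, with no claim of priority. It combines the sampling recursion of CLARKSON [7] with an iteration on reduced costs in the spirit of GABOW and TARJAN [9]. We use two published results.

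* **Nets** (CHAZELLE and MATOUŠEK [6]). Given $m$ affine functions on $\mathbb R^3$ and $\rho\ge2$, one can deterministically select $O(\rho\log\rho)$ of them, in $m\rho^{O(1)}$ operations, with the following property. At any point where the selected functions are all nonnegative, at most $m/\rho$ of the given functions are negative.
* **Flows** (VAN DEN BRAND et al. [4, Theorem 1.1]). Suppose a network has $m$ arcs, integer demands and capacities bounded by $U$, and integer costs bounded by $C$ in absolute value. An exact integral minimum-cost flow can be found deterministically in time $m^{1+o(1)}\log U\log C$.

In this section all data are integers of $O(L)$ bits, and $L\ge\log_2n$.

**Lemma 4.1.** *Suppose that $c_{ij}=\alpha_i+\beta_j-\langle x_i,y_j\rangle\ge0$ for all $i,j$. In time $n^{1+o(1)}L^{O(1)}$ one can build a network of rows, hubs and columns, with arcs from rows to hubs and from hubs to columns, and with nonnegative integer costs. It has exactly one path from each row $i$ to each column $j$, and the cost $c'_{ij}$ of this path satisfies*

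$$\tfrac12c_{ij}-1\le c'_{ij}\le c_{ij}.\tag{4-1}$$

**Proof:** Write $c_{ij}=f_j(p_i)$, where $p_i=(x_i,\alpha_i)\in\mathbb R^3$ and $f_j(x,\alpha)=\alpha+\beta_j-\langle x,y_j\rangle$. Fix a cube with $O(L)$-bit vertices that contains all the $p_i$, and let $\rho=2^{1+\lceil\sqrt{\log_2n}\rceil}$. We partition the pairs $(i,j)$ into blocks recursively, starting with all rows and all columns.

Given nonempty sets $I$ of rows and $J$ of columns, select a net for $\{f_j:j\in J\}$ with parameter $4\rho$. The part of the cube where the selected functions are nonnegative is a polytope containing all $p_i$, $i\in I$. Triangulate it in its own dimension, without new vertices, into $O(\rho\log\rho)$ simplices. Assign each $i\in I$ to one simplex containing $p_i$.

For a simplex $\Sigma$, let $I_\Sigma$ be its set of rows, and let $J_\Sigma$ consist of the $j\in J$ for which $f_j$ is negative at some vertex of $\Sigma$. Then $|J_\Sigma|\le|J|/\rho$. Output the block $I_\Sigma\times(J\setminus J_\Sigma)$ and recurse on $(I_\Sigma,J_\Sigma)$, discarding empty cases.

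The recursion has $O(\sqrt{\log n})$ levels. On each level the row sets are disjoint, and the total size of the column sets grows by a factor $O(\log\rho)$ per level. A call takes $\rho^{O(1)}(|I|+|J|)$ operations. Hence the total number of operations, and the total number of rows and columns listed in the blocks, are $n^{1+o(1)}$.

Consider a block whose simplex has vertices $g_m$, of which there are at most four. Let $\mu_{im}$ be the barycentric coordinates of $p_i$. Within the block,

$$c_{ij}=\sum_m\mu_{im}f_j(g_m),$$

and all factors are nonnegative. The $g_m$ and the $\mu_{im}$ are rational with $O(L)$ bits. Round each positive $\mu_{im}$ down to a power of 2. Only $O(L^4)$ rounded vectors $\tilde\mu$ can occur.

Create a hub for each rounded vector that occurs in the block. Join each row to its hub at cost 0, and join the hub to every column $j$ of the block at cost $\lfloor\sum_m\tilde\mu_mf_j(g_m)\rfloor$. This gives (4-1). □

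**Proposition 4.2.** *A planar assignment problem of size $n$ with $O(L)$-bit integer coordinates can be solved deterministically in time $n^{1+o(1)}L^{O(1)}$.*

**Proof:** Multiply the $x_i$ by $9n$, so that all scores are multiples of $9n$. Let $C=2^{O(L)}$ bound every $|\langle x_i,y_j\rangle|$, and start with $\alpha_i=0$ and $\beta_j=C$. Maximizing the score is the same as minimizing $\sum_ic_{i\sigma(i)}$. Denote this minimum by $g$.

In one round, build the network of Lemma 4.1. Find a minimum-cost flow with unit supplies at the rows, unit demands at the columns, and capacities too large to bind. It gives a matching whose $c'$-cost $g'$ is minimal, so $g/2-n\le g'\le g$.

Add to the residual network a source with an arc of cost 0 to every node, and let $d$ be the distances from this source. To compute them, send one unit from the source to every node at minimum cost, again with large capacities. The arcs that carry flow are tight for $d$ and reach every node, so a graph search yields $d$.

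We have $d(j)-d(i)\le c'_{ij}$ for every row $i$ and column $j$, with equality on the matching. Replace $\alpha_i$ by $\alpha_i+d(i)$ and $\beta_j$ by $\beta_j-d(j)$. The new $c_{ij}$ are nonnegative by (4-1), and $g$ becomes $g-g'\le g/2+n$.

After each round, subtract $\alpha_1$ from all the $\alpha_i$ and add it to all the $\beta_j$. We always have $g\le2nC$ and $\alpha_i+\beta_j\ge-C$, while $\alpha_i+\beta_j\le C+g$ on an optimal matching. It follows that $|\alpha_i-\alpha_{i'}|\le2C+g$, and so all the $\alpha_i$ and $\beta_j$ keep $O(L)$ bits.

After $O(L)$ rounds, $g\le3n$. The matching of the next round has $c$-cost at most $2(g'+n)\le8n$. The costs of any two matchings differ by a multiple of $9n$, so this matching is optimal. □

## 5. The Algorithm

As in [14], the multiplier $r$ runs around a square. Its sides are $r=\mathbf i^q(1+\mathbf it)$ with $|t|\le1$ and $q=0,1,2,3$. On side $q$ we apply Sections 2 and 3 to the images $A$ and $\mathbf i^qB$.

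**ALGORITHM**

**STEP 1:** *Center the images, and perturb them into a simple integer instance.*

**STEP 2:** *Fix a grid $T\subset(-1,1)$ of regular values that meets every interval between breakpoints. On each side of the square, solve the assignment problems at the first and last points of $T$.*

**STEP 3:** *Given the optimal matchings at two grid points $s<t$, delete the frozen pairs. If points remain and $s,t$ are not consecutive, solve the remaining assignment problem at the middle grid point $u$, and repeat this step on $[s,u]$ and on $[u,t]$.*

**STEP 4:** *Take the convex hull of the unperturbed correlations of the matchings found. Select a vertex of largest modulus and apply (1-4).*

The details of the steps follow.

**Step 1.** Multiply both images by $k$ before centering, so that the coordinates remain integers. This scales $P$ by $k^2$ and preserves the optimal matchings. Let the integer $\Delta=2^{O(L)}$ bound the moduli of the centered points. With $K=50k^4\Delta^3$, put

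$$\tilde a_j=Ka_j+j+\mathbf ij^2,\qquad\tilde b_j=Kb_j+j+\mathbf ij^2,\qquad j=1,\dots,k.\tag{5-1}$$

In each image the real parts are distinct modulo $K$. The determinant that tests three points $\tilde a_j$ for collinearity is congruent modulo $K$ to a nonzero Vandermonde determinant of absolute value less than $k^3<K$. So the new instance is simple. Its correlations $\tilde z$ satisfy

$$|\tilde z(M)/K^2-z(M)|\le5k^3\Delta/K.\tag{5-2}$$

No vertex $v$ of $P$ is lost. This is clear if $P$ is a point. Otherwise $v$ is the unique maximizer over $P$ of $\langle\cdot,g\rangle$ for some integer vector $g$ with $|g|\le4k\Delta^2$. For $g$ take the sum of the two incident edge vectors, each turned outward by a right angle, or the difference of the endpoints if $P$ is a segment.

By integrality, $z(M)\ne v$ implies $\langle z(M),g\rangle\le\langle v,g\rangle-1$. By (5-2), the perturbation changes each such value by at most $2/5$. Hence every matching that maximizes $\langle\tilde z(M),g\rangle$ has $z(M)=v$. It therefore suffices to find one matching for each vertex of the perturbed polygon.

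**Step 2.** Let the integer $D=2^{O(L)}$ bound all $2|\tilde z(M)|$. By (2-1), every breakpoint is a fraction with denominator at most $D$. Take the least $h$ with $2^h>D^2$, and let $T$ consist of the odd multiples of $2^{-h-1}$ in $(-1,1)$. This set is never stored.

The points of $T$ have reduced denominator greater than $D$, so they are regular. Distinct numbers among the breakpoints and $\pm1$ are at least $D^{-2}$ apart, so $T$ meets every interval into which the breakpoints divide $(-1,1)$. The open normal cone of each vertex of the perturbed polygon meets some side of the square in an interval. Thus each vertex is attained by some $M_u$, $u\in T$, on some side.

Multiplying $1+\mathbf iu$ by $2^{h+1}$ turns the problem at $u$ into a planar assignment problem with $O(L)$-bit integer coordinates.

**Step 3.** A call receives only the two matchings of its current instance and one complex number. This number is the sum of the unperturbed terms $a\bar b$ over all pairs deleted by its ancestors. The call finds its frozen pairs by Lemma 3.3 and adds their terms to the sum. After solving at $u$, it records $q$, $u$ and the unperturbed correlation of the full matching.

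By induction, Theorem 3.1 and Corollary 3.2(b) show that every grid point of $[s,t]$ is regular for the current instance. They also show that the full optimal matching there is the current optimum together with the deleted pairs. If no points remain, the full matching at every grid point of $[s,t]$ equals the one at $s$, which has already been recorded. So the correlation of every $M_u$, $u\in T$, is recorded.

**Step 4.** List the records of each side in order of $u$ and discard consecutive repetitions. Since $|\Phi|\le\binom k2$, Lemma 2.2 shows that $O(k^2)$ records remain. By Steps 1 and 2 their convex hull is $P$. One more assignment problem, at the recorded $q$ and $u$ of a farthest vertex, gives the optimal matching explicitly.

**Theorem 5.1.** *Let $A$ and $B$ be planar images of $k$ points each, with integer coordinates of at most $L$ bits, $L\ge\log_2k$. The algorithm finds all vertices of $P$ and solves both versions of (1-1) exactly. It solves planar assignment problems with $O(L)$-bit integer coordinates, each of size at most $k$, whose sizes add up to $O(k^2L)$. Its remaining work is $O(k^2L\log^4k)$ arithmetic operations on $O(L)$-bit integers.*

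**Proof:** Correctness was shown above. Fix a side of the square and consider the tree of calls of Step 3. It has $O(h)=O(L)$ levels.

Assign to each call the number $W$ of its current instance on its interval. At the root, $W\le k(k-1)$. By Corollary 3.2(c), deleting the frozen pairs does not change $W$. Both children receive the instance that remains, so their values

$$\Phi(M_u)-\Phi(M_s)\qquad\text{and}\qquad\Phi(M_t)-\Phi(M_u)$$

add up to that of the parent. All these values are nonnegative. Hence their sum on any level is at most $k(k-1)$.

By Corollary 3.2(a), the assignment problem of a call has size at most $2W$. The sizes therefore add up to at most $2k(k-1)$ on each level, and to $O(k^2L)$ overall.

Apart from the root, a call applies Lemma 3.3 to an instance of the same size as its parent's assignment problem. This takes $O(k^2L\log^4k)$ operations in total, which also covers Steps 1, 2 and 4. □

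With the Hungarian method as the solver, Theorem 5.1 already gives $O(k^4L)$ arithmetic operations. With geometric cost scaling it gives time $k^{5/2+\varepsilon}L^{O(1)}$. The solver of Section 4 gives our main result.

**Theorem 5.2.** *Under the assumptions of Theorem 5.1, the polygon $P$ and exact solutions of both versions of (1-1) can be computed deterministically in time $k^{2+o(1)}L^{O(1)}$.*

**Proof:** Let $n_j$ be the sizes of the assignment problems. For every $\varepsilon>0$ we have $\sum n_j^{1+\varepsilon}\le k^\varepsilon\sum n_j=O(k^{2+\varepsilon}L)$. Apply Proposition 4.2. □

Reflections can be allowed by a second run with $B$ conjugated.

## 6. On the Optimality of the Exponent

The polygon $P$ may have $k(k-1)$ vertices, but this does not rule out finding its farthest vertex without listing the others. We now give a conditional lower bound for that task.

The *Orthogonal Vectors problem* asks whether two sets of $n$ vectors in $\{0,1\}^d$ contain an orthogonal pair, one vector from each set. The *Orthogonal Vectors Hypothesis* states that this cannot be decided in time $n^{2-\delta}d^{O(1)}$ for any $\delta>0$. It follows from the Strong Exponential Time Hypothesis, by WILLIAMS [13]. The closest earlier use known to us is the quadratic lower bound of BRINGMANN, STAALS, WĘGRZYCKI, and VAN WORDRAGEN [5] for the earth mover's distance under translation.

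**Theorem 6.1.** *An Orthogonal Vectors instance can be transformed, in time $nd\,(\log nd)^{O(1)}$, into two planar images of $k=18nd+2$ points with integer coordinates of $O(\log k)$ bits. An optimal matching for either version of (1-1), or its optimal value, decides the instance. Hence, under the Orthogonal Vectors Hypothesis, neither version can be solved in time $k^{2-\delta}L^{O(1)}$ for any $\delta>0$.*

**Proof:** We first pass to Hamming distances by a standard device; compare ALMAN and WILLIAMS [1]. Encode the bit 1 by $100$ in both sets. Encode the bit 0 by $010$ in the first set and by $001$ in the second. The new vectors have length $D=3d$. An orthogonal pair exists exactly when the largest Hamming distance $H$ between the two sets equals $2d$.

List the first set as $u_0,\dots,u_{n-1}$. List the second with every vector repeated, as $v_0,\dots,v_{2n-1}$ with $v_{2j}=v_{2j+1}$. Put $N=2n^2$. For $m=2ni+j$, let $H_m$ be the Hamming distance between $u_i$ and $v_j$, and let $p_m=2m-N+1$.

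*A function that encodes $H$.* For each coordinate $c\in\{1,\dots,D\}$ and each sign $\sigma=\pm1$, form a *group* of $3n$ numbers

$$x_i=4ni-N+1+2\sigma u_i[c],\qquad y_j=-2j+2\sigma v_j[c].\tag{6-1}$$

They have absolute value at most $2N$, and $x_i-y_j=p_m+2\sigma(u_i[c]-v_j[c])$. Let $G(\theta)$ be the sum of $|\theta-(x_i-y_j)|$ over all groups and all $i,j$. Combining the two signs gives

$$G(\theta)=2D\sum_m|\theta-p_m|+2\sum_mH_m\max\{0,\,2-|\theta-p_m|\}.\tag{6-2}$$

The $p_m$ are the odd integers in $[-N,N]$. By convexity,

$$\sum_m|\theta-p_m|\le\tfrac12\int_{-N}^N|\theta-x|\,dx\le\tfrac12(\theta^2+N^2),$$

with equality at the even integers of $[-N,N]$. The maxima in (6-2) add up to at most 2. Therefore

$$\max_\theta\,\{G(\theta)-D\theta^2\}=DN^2+4H.\tag{6-3}$$

The maximum is attained at $\theta=p_m+1\in[-N,N]$, where $m$ is even and $H_m=H_{m+1}=H$.

*The images.* Let $A$ consist of the real numbers $2m-k-1$, $m=1,\dots,k$. Put $\Lambda=10k^2$ and $Q=k^{10}$, and number the groups $g=1,\dots,2D$. Let $B$ consist of the points

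$$g\Lambda+x_i+\mathbf iQ\qquad\text{and}\qquad g\Lambda+y_j$$

of all groups, together with two real points $\pm R$. The integer $R\ge(2D+1)\Lambda$ is chosen below. This makes $6nD+2=k$ points.

Since $A$ is centered, centering $B$ changes no correlation. By (1-3), an optimal matching or the optimal value of (1-1) determines $z^*=\max_M|z(M)|$. By the rearrangement inequality, the best score at a multiplier $r$ is $\sum_{\{b,b'\}}|\operatorname{Re}(r(b-b'))|$. This is the same for $r$ and $-r$. Taking $r$ proportional to $1+\mathbf i\theta/Q$, we get

$$z^*=\sup_\theta\frac{E(\theta)}{\sqrt{1+\theta^2/Q^2}},\qquad E(\theta)=\sum_{\{b,b'\}}\Big|\operatorname{Re}(b-b')-\frac\theta Q\operatorname{Im}(b-b')\Big|.\tag{6-4}$$

*The range $|\theta|\le k^2$.* This range contains $[-N,N]$. Within it, the projections $\operatorname{Re}b-\theta\operatorname{Im}b/Q$ of group $g$ lie within $3k^2$ of $g\Lambda$. So the groups stay in order and between $-R$ and $R$. The terms of $E$ are as follows.

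* The pairs involving $\pm R$ contribute $2R(k-1)$.
* The pairs joining two given groups contribute a constant, because both groups have $n$ upper and $2n$ lower points, and so the terms in $\theta$ cancel.
* The pairs within a group that lie on the same horizontal line contribute a constant.
* The remaining pairs contribute $G(\theta)$.

Thus $E(\theta)=E_0+G(\theta)$, where $E_0=C+2R(k-1)$. The integer $C\in[0,10k^5]$ does not depend on $R$, and it can be computed by sorting and prefix sums. Choose

$$R=\Big\lfloor\frac{2DQ^2-C}{2(k-1)}\Big\rfloor .$$

Then $(2D+1)\Lambda\le R\le k^{21}$ and $|E_0-2DQ^2|\le2k$.

Since $0\le G(\theta)\le5k^4$, we have $|E(\theta)-2DQ^2|\le6k^4$. Put $\zeta=\theta^2/Q^2\le k^{-16}$. From $|(1+\zeta)^{-1/2}-1+\zeta/2|\le\zeta^2$ we obtain

$$\Big|\frac{E(\theta)}{\sqrt{1+\zeta}}-\big(E_0+G(\theta)-D\theta^2\big)\Big|\le3k^4\zeta+E(\theta)\zeta^2<1.\tag{6-5}$$

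*The range $|\theta|>k^2$.* Each term of $E$ is 1-Lipschitz, so $E(\theta)\le E(0)+k^2|\theta|/2$. Also $E(0)\ge2Q^2$. Hence

$$E(\theta)^2\le E(0)^2+\theta^2\big(E(0)+k^4/4\big)\le E(0)^2\,(1+\theta^2/Q^2).$$

So no such $\theta$ does better in (6-4) than $\theta=0$.

Combining (6-3), (6-4) and (6-5), we find

$$|z^*-(E_0+DN^2+4H)|<1 .$$

Thus $z^*$ determines $H$, and $H$ decides the instance. □
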